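# Secure Aggregation with Pairwise Keys beyond Rings: The Rate Region of Networks without 4-Cycles and Bounds for General Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In topological secure aggregation (TSA), every user broadcasts one message and must learn the sum of its neighbors' inputs, but nothing more about them. For independent pairwise keys, Zhang et al. [1] showed that the optimal rate on the $K$-user ring is $1$ for $K=3,4$ and $2$ for $K\ge5$, and left general sparse graphs open. We keep their model: perfect security against single users and no dropouts.

We determine the whole rate region of every connected network without 4-cycles. For triangle-free $d$-regular networks in which any two users have $0$ or $\mu$ common neighbors, the optimal rate is $1+(d-1)/\mu$, provided the adjacency matrix is nonsingular over the input field. This gives $(d+1)/2$ for hypercubes of odd dimension with binary inputs. For fixed edge probability $p\in(0,1)$, the optimal rate of a balanced random bipartite network converges in probability to $1+1/p$, and that of an Erdős–Rényi network is asymptotically between $1/p$ and $1+1/p$. Among all connected networks, rate $1$ is possible exactly for the complete and complete bipartite ones. A ring in which each user has $r$ neighbors on either side has optimal rate $2$ whenever $K\ge4r+1$. All converse bounds apply to nonlinear schemes.

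## 1 Introduction

In federated learning (FL) [2], users train a model together while their data stay local. In its decentralized form, each user combines the updates of its neighbors in a communication graph. Updates can reveal the underlying data, so they are protected by secure aggregation (SA). The standard tool is the pairwise masking of Bonawitz et al. [3], which can be applied to each neighborhood separately (see, e.g., [4]). A user then sends one masked copy of its update per neighbor.

Information-theoretic SA asks how much communication and key material perfect security requires. Optimal rates are known for a central server [5], also when the users distribute the keys themselves [6]. They are also known for fully connected users with arbitrarily correlated keys [7] or groupwise keys [8].

Topological SA (TSA) [9] poses the question on an arbitrary graph. With keys from a trusted dealer and a suitable field, rate $1$ suffices for rings, prisms and complete graphs [9]. The work closest to ours is that of Zhang, Yu, Li, Zhao and Caire [1], who replaced the dealer by independent pairwise keys. They proved that the optimal rate on a ring is $1$ for $K=3,4$ and $2$ for $K\ge5$, and asked about general sparse graphs. To our knowledge, rings and complete graphs [8] are the only families previously solved in this model.

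**Contribution.** We extend the theorem of [1] in three directions.

- Theorem 1 gives the region of achievable per-user rates for every connected graph without 4-cycles, over every finite field.
- Theorem 2 gives bounds that allow 4-cycles. They meet for triangle-free regular graphs with a constant nonzero codegree and a nonsingular adjacency matrix. They meet asymptotically for dense balanced random bipartite graphs.
- Theorem 3 identifies all connected graphs of rate $1$. It also solves ring lattices with $K\ge4r+1$, and solves square tori of side divisible by $4$ asymptotically.

Several ingredients are borrowed. Canceling masks come from [3], and masks between users at distance two are used in [1]. Section 4.3 adapts packed secret sharing [10] with helpers that add up shares, as in server-based protocols such as [11]. In the converse, the additive broadcast cost of independent keys appears in [1] and in Sun's secure groupcast bound [12]. The need for $d-1$ key symbols in a $d$-term sum is from [5] (see also [9, Lemma 1]). Our covering step is a standard Shearer-type argument [13]. We prove these information-theoretic facts in the forms we use.

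*Notation.* We write $[n]=\{1,\dots,n\}$ and $X_{\mathcal A}=(X_i)_{i\in\mathcal A}$. Entropies are in $q$-ary units.

## 2 Problem Statement

We use the model of [1]. The network is a connected simple graph $\mathcal G$ on the user set $[K]$, with $K\ge3$. User $k$ has neighbor set $\mathcal N_k$, closed neighborhood $\bar{\mathcal N}_k=\mathcal N_k\cup\{k\}$ and degree $d_k$. The minimum and maximum degrees are $\delta$ and $\Delta$. A finite field $\mathbb F_q$ is fixed. The inputs $W_1,\dots,W_K$ are independent and uniform on $\mathbb F_q^L$, and $\Sigma_v=\sum_{i\in\mathcal N_v}W_i$.

**Pairwise key model.** Every unordered pair $\{i,j\}$, adjacent or not, holds a key $S_{i,j}$ of arbitrary finite size. All keys and inputs are mutually independent. User $k$ holds $\mathcal Z_k=\{S_{k,j}\}_{j\ne k}$. For sets of users we write
$$S_{\mathcal A,\mathcal B}=\{S_{i,j}: i\in\mathcal A,\ j\in\mathcal B\setminus\mathcal A\},\qquad S_{k,\mathcal B}=S_{\{k\},\mathcal B}.$$

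**Communication protocol.** User $k$ broadcasts to its neighbors one message $X_k$, a function of $(W_k,\mathcal Z_k)$. Every user $v$ must recover its sum:
$$H(\Sigma_v\mid X_{\mathcal N_v},W_v,\mathcal Z_v)=0.\tag{1}$$

**Security model.** Users are honest but curious and do not collude. For every $v$ we require
$$I(X_{\mathcal N_v};W_{\mathcal N_v}\mid \Sigma_v,W_v,\mathcal Z_v)=0.\tag{2}$$

A tuple $(R_1,\dots,R_K)$ is achievable if, for some $L$, a scheme satisfies (1), (2) and $H(X_k)\le R_kL$ for all $k$. The rate region $\mathcal R^*$ is the closure of the set of achievable tuples. The optimal common rate, studied in [1], is $R_X^*=\min_{\mathcal R^*}\max_kR_k$.

## 3 Main Results

Let $t_k$ be the number of triangles containing user $k$.

**Theorem 1.** *Suppose $\mathcal G$ has no 4-cycle as a subgraph. If $\mathcal G$ is a star, then $\mathcal R^*=\{R_k\ge1\text{ for all }k\}$. Otherwise, $(R_k)\in\mathcal R^*$ if and only if there are numbers $e_{a,T}\ge0$, one for each triangle $T$ and each $a\in T$, such that*
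$$R_k\ge d_k-t_k+\sum_{T\ni k}e_{k,T}\quad\text{for all }k,\tag{3}$$
$$e_{a,T}+e_{b,T}\ge1\quad\text{whenever }T=\{a,b,c\}\text{ and }d_c\ge3.\tag{4}$$

For general graphs, let $\mathbf A$ be the adjacency matrix over $\mathbb F_q$, and define
$$\mu=\max_{i\ne j}|\mathcal N_i\cap\mathcal N_j|,\qquad \lambda_k=\max_{j\ne k}|\mathcal N_k\cap\bar{\mathcal N}_j|,\qquad \mathcal H_k=\{j\ne k:\mathcal N_j\cap\mathcal N_k\ne\emptyset\}.$$

**Theorem 2.**

*(a) If $\mathcal G$ is not a star, every tuple in $\mathcal R^*$ has $R_k\ge d_k/\lambda_k$ for all $k$.*

*(b) If $\mathcal G$ is triangle-free, every tuple in $\mathcal R^*$ satisfies*
$$\sum_kR_k\ge\operatorname{rank}\mathbf A+\frac1\mu\sum_k(d_k-1).\tag{5}$$

*(c) The rates $R_k=(|\mathcal H_k|+d_k)/s$ are achievable with $s=\delta$ if $\mathcal G$ is triangle-free, and with $s=\delta-1$ for every $\mathcal G$ with $\delta\ge2$.*

*(d) Suppose $\mathcal G$ is triangle-free and $d$-regular, any two users have $0$ or $\mu$ common neighbors, and $\mathbf A$ is nonsingular over $\mathbb F_q$. Then*
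$$R_X^*=1+\frac{d-1}{\mu}.\tag{6}$$

**Theorem 3.**

*(a) If $\mathcal G$ is complete or complete bipartite, then $R_X^*=1$. For every other $\mathcal G$, $R_X^*\ge1+4/\Delta^2$.*

*(b) The ring lattice with $\mathcal N_k=\{k\pm1,\dots,k\pm r\}$ modulo $K$ has $R_X^*=2$ for all $r\ge1$ and $K\ge4r+1$.*

*(c) The $m\times m$ torus, with $m\ge8$ divisible by $4$, has $5/2-2/m\le R_X^*\le5/2$.*

*Proof.* Section 4 gives the schemes and Section 5 the converse bounds for all three theorems. For Theorem 2(d), counting paths of length two from $k$ gives $|\mathcal H_k|=d(d-1)/\mu$, so (b) and (c) coincide. ∎

**Corollary 1.** *Let $p=p(K)$ be bounded away from $1$, with $Kp^2/\log K\to\infty$. The following hold with probability tending to $1$.*

*(i) If $\mathcal G$ is a random bipartite graph with sides of size $K/2$ and independent edges of probability $p$, then $R_X^*=(1+o(1))(1+1/p)$.*

*(ii) If $\mathcal G$ is the Erdős–Rényi graph $G(K,p)$, then $(1-o(1))/p\le R_X^*\le(1+o(1))(1+1/p)$.*

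*Proof.* Put $n=K/2$ in (i) and $n=K$ in (ii). By Chernoff and union bounds, with probability tending to $1$ all degrees are $(1+o(1))np$, and every pair of users (on the same side in (i)) has $(1+o(1))np^2$ common neighbors. Then $\mathcal G$ is connected and $|\mathcal H_k|=n-1$, so Theorem 2(c) gives both upper bounds. Theorem 2(a), with $\lambda_k\le\mu+1$, gives the lower bound in (ii).

For (i), by (5) it suffices to show $\operatorname{rank}\mathbf A=(1-o(1))K$. Let $c=\min(p,1-p)$ and $h=\lceil2\ln n/c\rceil=o(n)$. In a subspace of $\mathbb F_q^n$ of dimension at most $n-h$, some $h$ coordinates are determined by the others. A random row of the biadjacency matrix therefore lies in it with probability at most $(1-c)^h\le n^{-2}$. So, with probability at least $1-1/n$, the first $n-h$ rows are linearly independent, and then $\operatorname{rank}\mathbf A\ge K-2h$. ∎

We comment on these results.

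*1) Rings.* The theorem of [1] is the case $r=1$ of Theorem 3(b), together with Theorem 3(a). The 3-ring is complete and the 4-ring is complete bipartite, which explains why exactly these two have rate $1$. Theorem 3(b) shows that neighborhoods can be widened up to about half the ring while the rate stays $2$.

*2) Sparse networks.* If $\mathcal G$ has no cycle of length $3$ or $4$ and is not a star, the region is $\{R_k\ge d_k\}$. Broadcasting then saves nothing over sending one masked copy per neighbor. Triangles do give a saving. If $\mathcal G$ has no 4-cycle, is $d$-regular with $d\ge3$, and has $t_k=t$ for all $k$, then
$$R_X^*=d-t/2.$$
Indeed, (4) forces $\sum_{a\in T}e_{a,T}\ge3/2$, and $e_{a,T}=1/2$ is feasible. Time sharing among integer choices of $e$ cannot go below $d-t/3$.

*3) Hypercubes.* The hypercube of dimension $d\ge2$ has $\mu=\lambda_k=2$, so $d/2\le R_X^*\le(d+1)/2$ over every field. In characteristic $2$ we have $\mathbf A^2=d\,\mathbf I$. In odd characteristic, $\mathbf A$ has eigenvalues $d-2i$ for $0\le i\le d$. Hence $R_X^*=(d+1)/2$ for odd $d\ge3$ when the characteristic is $2$ or exceeds $d$.

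*4) Dense networks.* Taking $p=1/2$ in Corollary 1, almost all graphs have optimal rate between $2-o(1)$ and $3+o(1)$. Masking each neighborhood separately costs about $K/2$.

## 4 Proposed Schemes

In our schemes each key $S_{i,j}$ is a tuple of independent parts, each uniform on a vector space. A *mask* $M_{i,j}$ is a part used with the convention $M_{j,i}=-M_{i,j}$. The parts $P_{i,j}$ and $P'_{i,j}$ are indexed by ordered pairs, so $P_{i,j}$ and $P_{j,i}$ are independent parts of $S_{i,j}$.

### 4.1 Motivating Examples

**Example 1 (A triangle with pendant users).** Users $1,2,3$ form a triangle, and each $a\in\{1,2,3\}$ has one further neighbor $a'$. Take $L=2$ and three distinct lines $\ell_1,\ell_2,\ell_3$ through the origin of $\mathbb F_q^2$. User $1$ conveys
$$W_1+M_{1,2}+M_{1,3}+M_{1,2'}+P_{1,2},\qquad W_1+M_{1,2}+M_{1,3}+M_{1,3'}+P_{1,3},\qquad W_1+P_{1,1'},$$
intended for users $2$, $3$ and $1'$. The parts $M_{1,2'},M_{1,3'},P_{1,2},P_{1,3}$ are uniform on $\ell_1$, and the other displayed parts are uniform on $\mathbb F_q^2$. The first two vectors differ by an element of $\ell_1$, so five symbols suffice. Users $2$ and $3$ act symmetrically.

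User $1'$ sends $W_{1'}+M_{1',2}+M_{1',3}+P_{1',1}$, and similarly for $2'$ and $3'$. Its two masks are one-dimensional, but together they hide $W_{1'}$ from user $1$ because $\ell_2+\ell_3=\mathbb F_q^2$. The rate is $5/2$, although $\Delta=3$. ◊

**Example 2 (The cube).** Over a large enough field, view each input as a polynomial with three coefficients, and give each user its own evaluation point. User $k$ broadcasts its polynomial's values at the points of the three users at distance two, each encrypted with a key shared with that user. For each neighbor $v$, it also sends one symbol that removes the encryption from the sum over $\mathcal N_v$ of the values at its own point. User $v$ thus gets three values of the sum polynomial and interpolates. The rate is $6/3=2$. ◊

### 4.2 General Scheme for Networks without 4-Cycles

The following criterion is used here and in Section 4.4.

**Lemma 1.** *Fix $v$. Suppose $X_{\mathcal N_v}$ is equivalent to a list consisting of components $Y_i^v$ for $i\in\mathcal N_v$ and some further components, such that:*

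*(i) after subtracting parts in $\mathcal Z_v$, we have $Y_i^v=W_i+N_i$, where $(N_i)_{i\in\mathcal N_v}$ depends only on parts outside $\mathcal Z_v$ and is uniform on the tuples with sum zero;*

*(ii) each further component takes values in some vector space and has as a summand a part, called its pad, that is uniform on that space, is not in $\mathcal Z_v$, and occurs nowhere else in the list.*

*Then (1) and (2) hold at $v$.*

*Proof.* Summing the components in (i) gives $\Sigma_v$. Now condition on all inputs and on $\mathcal Z_v$. The further components are jointly uniform and independent of the $Y_i^v$. The tuple $(W_i+N_i)_i$ is uniform on the tuples with sum $\Sigma_v$. So the conditional law of $X_{\mathcal N_v}$ depends on the inputs only through $\Sigma_v$, which gives (2). ∎

Condition (i) holds, for instance, if $N_i=\sum_jM_{i,j}$ with masks uniform on $\mathbb F_q^L$ along the edges of a connected graph on $\mathcal N_v$.

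Now let $\mathcal G$ have no 4-cycle. Any two users have at most one common neighbor, so each edge lies in at most one triangle. The connected components of the graph induced on $\mathcal N_k$ are $t_k$ adjacent pairs and $d_k-2t_k$ single users. We call them the *blocks* of $\mathcal N_k$.

For one triangle, the polyhedron given by $e\ge0$ and (4) has all its vertices in $\{0,1\}^3\cup\{(\frac12,\frac12,\frac12)\}$. Every point of it dominates a convex combination of vertices. By time sharing with independent keys, it suffices to achieve (3) when each triangle is at such a vertex.

**Subspaces.** For $a\in T$, choose a subspace $\ell_{a,T}\subseteq\mathbb F_q^2$ of dimension $2e_{a,T}$, taking three distinct lines in the half-integral case. By (4),
$$\ell_{a,T}+\ell_{b,T}=\mathbb F_q^2\quad\text{whenever }T=\{a,b,c\}\text{ and }d_c\ge3.\tag{7}$$
Identify the input space with $V=\bigotimes_T\mathbb F_q^2$, which has one factor per triangle ($V=\mathbb F_q$ if there is none).

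For adjacent $a$ and $v$, define $E_a^v\subseteq V$ as follows. If the edge $av$ lies in a triangle $T$, replace the factor of $T$ by $\ell_{a,T}$ and keep the other factors. Otherwise put $E_a^v=V$. Giving each triangle its own factor ensures that subspaces from different triangles intersect enough for security.

**Keys and messages.** The key parts are these.

- If $i,j$ are adjacent and have a common neighbor, $M_{i,j}$ is uniform on $V$.
- If $i,j$ are nonadjacent with common neighbor $v$, $M_{i,j}$ is uniform on $E_i^v\cap E_j^v$.
- All other masks are zero.
- For adjacent $a$ and $v$, $P_{a,v}$ is uniform on $E_a^v$.

The message $X_a$ describes the vectors
$$Y_a^v=W_a+\sum_{j\in\bar{\mathcal N}_v\setminus\{a\}}M_{a,j}+P_{a,v},\qquad v\in\mathcal N_a.\tag{8}$$
If $T=\{a,b,c\}$, both $Y_a^b$ and $Y_a^c$ lie in the coset $W_a+M_{a,b}+M_{a,c}+E_a^b$, where $E_a^b=E_a^c$ has dimension $e_{a,T}L$. Sending one of them and their difference costs $(1+e_{a,T})L$ symbols. A single-user block costs $L$ symbols. The total is $L$ times the right side of (3).

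**Recovery and security.** Fix $v$. We check the two conditions of Lemma 1.

For (i), user $v$ knows $M_{a,v}$ and $P_{a,v}$, which leaves $N_a=\sum_{j\in\mathcal N_v\setminus\{a\}}M_{a,j}$. The tuple $(N_a)$ is uniform on the span of the *transfers*: tuples with $x$ at position $i$, $-x$ at position $j$ and zero elsewhere, where $x$ is in the range of $M_{i,j}$. Within a block, every $x\in V$ can be transferred. For distinct blocks $\mathcal B,\mathcal B'$ of $\mathcal N_v$, we claim
$$\sum_{i\in\mathcal B,\ j\in\mathcal B'}\big(E_i^v\cap E_j^v\big)=V.\tag{9}$$
This is clear if both blocks are single users. Otherwise $d_v\ge3$, so (7) applies with $c=v$. If exactly one block is a pair, (9) is immediate from (7). If both are pairs, they belong to different triangles $T$ and $T'$. Then $E_i^v\cap E_j^v$ contains $\ell_{i,T}\otimes\ell_{j,T'}$ tensored with all remaining factors, and these four spaces span $V$ by (7).

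By (9), combining transfers between and within blocks moves any $x\in V$ between any two positions. So the transfers span all zero-sum tuples, proving (i).

For (ii), take $a\in\mathcal N_v$ and list the rest of $X_a$ by the blocks of $\mathcal N_a$.

| Block of $\mathcal N_a$ | Further components | Pads |
|---|---|---|
| $\{u\}$, $u\ne v$ | $Y_a^u$ | $P_{a,u}$ |
| $\{v,b\}$ | $Y_a^b-Y_a^v$ | $P_{a,b}$ |
| $\{b,c\}\not\ni v$ | $Y_a^b$ and $Y_a^c-Y_a^b$ | $M_{a,b}$ and $P_{a,c}$ |

Each pad of type $P$ is unknown to $v$ and occurs once in the list. In the last row, $M_{a,b}$ occurs in $X_a$ only in $Y_a^b$ and $Y_a^c$, and it cancels in their difference. Its other holder $b$ is not in $\bar{\mathcal N}_v$, since $b$ and $v$ lie in different blocks of $\mathcal N_a$. So (ii) holds, and the region (3)–(4) is achievable.

### 4.3 General Scheme Based on Secret Sharing

We prove Theorem 2(c). Take an extension field $\mathbb F=\mathbb F_{q^n}$ with distinct nonzero elements $\beta_1,\dots,\beta_K$. Put $L=sn$ and identify each input, $\mathbb F_q$-linearly, with $s$ elements of $\mathbb F$. User $k$ forms a polynomial $f_k$ of degree less than $\delta$.

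- If $s=\delta$ (the triangle-free case), the coefficients of $f_k$ are the input.
- If $s=\delta-1$, the nonconstant coefficients are the input. The constant coefficient $Q_k$ is the sum of two new uniform key parts that $k$ shares with two different users.

With parts $P_{k,h}$ and $P'_{k,v}$ uniform on $\mathbb F$, user $k$ broadcasts
$$B_{k,h}=f_k(\beta_h)+P_{k,h}\quad(h\in\mathcal H_k),\qquad D_{k,v}=f_k(\beta_k)-\sum_{j\in\mathcal N_v\setminus\{k\}}P_{j,k}+P'_{k,v}\quad(v\in\mathcal N_k).$$
These are $|\mathcal H_k|+d_k$ elements of $\mathbb F$, which gives the stated rate.

**Recovery.** Let $F_v=\sum_{k\in\mathcal N_v}f_k$. For each $h\in\mathcal N_v$, user $v$ computes
$$D_{h,v}-P'_{h,v}+\sum_{j\in\mathcal N_v\setminus\{h\}}B_{j,h}=F_v(\beta_h).\tag{10}$$
These $d_v\ge\delta$ values determine $F_v$, and hence $\Sigma_v$.

**Proof of security.** Condition on all inputs and on $\mathcal Z_v$, and let $k$ range over $\mathcal N_v$. Each $D_{k,u}$ with $u\ne v$ has its own pad $P'_{k,u}$, so these symbols are uniform and independent of the rest. By (10), each $D_{k,v}$ is determined by $F_v$, $\mathcal Z_v$ and the received $B$ symbols. The $B_{k,h}$ with $h\ne v$ are jointly uniform and independent of all the polynomials, because the $P_{k,h}$ are distinct parts outside $\mathcal Z_v$.

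It remains to consider $F_v$ and the values $f_k(\beta_v)$ revealed by any symbols $B_{k,v}$.

In the triangle-free case there are no such symbols, since adjacent users have no common neighbor. Also, $F_v$ is equivalent to $\Sigma_v$.

In the other case, give $v$ all the values $f_k(\beta_v)$, $k\in\mathcal N_v$. User $v$ lacks at least one summand of each $Q_k$, so these values are independent and uniform. Their sum and $\Sigma_v$ determine $F_v$.

In both cases the conditional law of $X_{\mathcal N_v}$ depends on the inputs only through $\Sigma_v$, proving (2).

### 4.4 Schemes for Theorem 3

Here $L=1$ and all masks used are uniform on $\mathbb F_q$.

**Complete and complete bipartite graphs.** Let $X_k=W_k+\sum_jM_{k,j}$. In a complete graph, $j$ runs over all other users (cf. [3, 8]). In a complete bipartite graph, it runs over the other users on the side of $k$. Lemma 1 applies with no further components. This includes stars.

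**Ring lattices.** User $k$ sends
$$X_k^+=W_k+M_{k,k+r}+M_{k,k+r+1},\qquad X_k^-=W_k+M_{k,k-r}+M_{k,k-r-1}.$$
The four offsets are distinct modulo $K$. By symmetry, consider user $0$. It uses $X_i^+$ for $-r\le i\le-1$ and $X_j^-$ for $1\le j\le r$. It removes $M_{-r,0}$ and $M_{r,0}$. Every other mask in these symbols occurs twice, with opposite signs, and these masks form the path
$$-r,\ 1,\ 1-r,\ 2,\ \dots,\ -1,\ r$$
through all of $\mathcal N_0$. This gives condition (i).

The unused symbols $X_i^-$ and $X_j^+$ have pads $M_{i,i-r-1}$ and $M_{j,j+r+1}$. The other holders of these pads lie in $\pm\{r+2,\dots,2r+1\}$. This set misses $\bar{\mathcal N}_0$ modulo $K$, because $K\ge4r+1\ge3r+2$. So (ii) holds and rate $2$ is achievable.

**Tori.** The users are the points of $\mathbb Z_m^2$, and $i$ is adjacent to $i\pm(1,0)$ and $i\pm(0,1)$. Call $(x,y)$ *heavy* if $x+y\equiv0,1\pmod4$, and *light* otherwise. Place a mask between $i$ and $i+(1,1)$ for every $i$. Place one between $i$ and $i+(1,-1)$ for every heavy $i$. User $i$ conveys $Y_i^v=W_i+\sum_{j\in\mathcal N_v\setminus\{i\}}M_{i,j}$ for its four neighbors $v$.

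Let $\alpha,\alpha'$ be the masks from $i$ to $i\pm(1,1)$. Let $\gamma,\gamma'$ be those to $i\pm(1,-1)$, which are zero if $i$ is light. The four symbols are $W_i$ plus one of $\alpha,\alpha'$ plus one of $\gamma,\gamma'$. They are equivalent to any one $Y_i^v$ together with $\alpha-\alpha'$ and, for heavy $i$, $\gamma-\gamma'$. In each difference, one mask has its other holder outside $\bar{\mathcal N}_v$ and serves as a pad. This gives (ii).

Inside $\mathcal N_v$, masks join $v-(1,0)$ to $v+(0,1)$ and $v-(0,1)$ to $v+(1,0)$. Exactly one of the pairs $\{v+(1,0),v+(0,1)\}$ and $\{v-(1,0),v-(0,1)\}$ is heavy, and its mask completes a path. This gives (i).

Heavy users send $3$ symbols and light users send $2$. Translation by $(2,0)$ exchanges the two types, so time sharing achieves $5/2$.

## 5 Converse

*Proof outline.* A user can decode with the keys inside its closed neighborhood alone. Security then forces the messages to carry information about those keys. Since keys are independent, these amounts of information add up, except where one key serves several receivers. We count them within one message for Theorems 1 and 2(a), and across all messages for Theorem 2(b).

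It suffices to prove each bound for an actual scheme, since the bounds define closed sets.

### 5.1 Preliminary Lemmas

If $I(U;S\mid C)=0$, then $I(Y;S\mid U,C)=I(Y,U;S\mid C)=I(Y;S\mid C)+I(U;S\mid Y,C)$. Under this assumption we therefore have
$$I(Y;S\mid U,C)\ge I(Y;S\mid C),\tag{11}$$
$$I(Y;S\mid U,C)\ge H(U\mid Y,C)-H(U\mid Y,C,S).\tag{12}$$

**Lemma 2.** *Let $C$ and $(S_e)_{e\in J}$ be mutually independent. Let $J_1,\dots,J_n\subseteq J$, with each $e$ in at most $\lambda$ of these sets. Then for any $Y$,*
$$\sum_{l=1}^nI(Y;S_{J_l}\mid C)\le\lambda H(Y\mid C).$$

*Proof.* Order $J$ and put $y_e=I(Y;S_e\mid C,S_{<e})\ge0$. The chain rule and (11) give $I(Y;S_{J_l}\mid C)\le\sum_{e\in J_l}y_e$. Sum over $l$ and use $\sum_ey_e\le H(Y\mid C)$. ∎

**Lemma 3.** *In any scheme, let $\emptyset\ne\mathcal A\subseteq\mathcal N_v$.*

*(i) The sum $\sum_{i\in\mathcal A}W_i$ is a function of $(X_{\mathcal A},S_{\mathcal A,\bar{\mathcal N}_v})$.*

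*(ii) If $\mathcal A\ne\mathcal N_v$, then $W_{\mathcal A}$ is independent of $(X_{\mathcal N_v},\mathcal Z_v)$.*

*(iii) If $\mathcal G$ is not a star, then for all adjacent $k$ and $v$,*
$$I(X_k;S_{k,\bar{\mathcal N}_v}\mid W_k)\ge L.\tag{13}$$

*Proof.* (i) Let $Q$ consist of the inputs outside $\mathcal A$ and the keys with no holder in $\mathcal A$. For each $j\in\bar{\mathcal N}_v\setminus\mathcal A$, the triple $(W_j,\mathcal Z_j,X_j)$ is a function of $(Q,S_{\mathcal A,\bar{\mathcal N}_v})$. So (1) gives
$$H\Big(\sum_{i\in\mathcal A}W_i\,\Big|\,X_{\mathcal A},S_{\mathcal A,\bar{\mathcal N}_v},Q\Big)=0.$$
Every variable here other than $Q$ is a function of $(W_{\mathcal A},\mathcal Z_{\mathcal A})$, which is independent of $Q$. Hence $Q$ can be dropped.

(ii) The sum $\Sigma_v$ contains a uniform input outside $\mathcal A$, so $W_{\mathcal A}$ is independent of $(\Sigma_v,W_v,\mathcal Z_v)$. By (2) and the chain rule, $I(W_{\mathcal A};X_{\mathcal N_v},\Sigma_v,W_v,\mathcal Z_v)=0$.

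(iii) Since $\mathcal G$ is connected and not a star, $k$ has a neighbor of degree at least $2$. Part (ii) at that neighbor gives $H(W_k\mid X_k)=L$. Part (i) gives $H(W_k\mid X_k,S_{k,\bar{\mathcal N}_v})=0$. Apply (12) with $U=W_k$. ∎

Part (i) also gives $H(X_k)\ge I(X_k;W_k\mid\mathcal Z_k)=L$ on every graph. This is the converse for stars, complete graphs and complete bipartite graphs.

### 5.2 Networks without 4-Cycles

Let $\mathcal G$ have no 4-cycle and not be a star. Fix a user $a$. For each block $\mathcal B$ of $\mathcal N_a$, put $J_{\mathcal B}=\bigcup_{v\in\mathcal B}\bar{\mathcal N}_v\setminus\{a\}$. Users in different blocks are nonadjacent and have only $a$ as a common neighbor, so the sets $J_{\mathcal B}$ are disjoint. Lemma 2 with $\lambda=1$ gives
$$H(X_a)\ge\sum_{\mathcal B}I(X_a;S_{a,J_{\mathcal B}}\mid W_a).$$
There are $d_a-t_a$ terms, each at least $L$ by (13). For $T=\{a,b,c\}$, write the term of the block $\{b,c\}$ as $(1+e_{a,T})L$. This defines $e_{a,T}\ge0$ and proves (3).

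**Proof of (4).** Suppose $d_c\ge3$, and put $\mathcal O=\mathcal N_c\setminus\{a,b\}$. The only common neighbor of $b$ and $c$ is $a$, so $J_{\{b,c\}}$ is the disjoint union of $\bar{\mathcal N}_b\setminus\{a\}$ and $\mathcal O$. The chain rule, (13) and (11) give
$$e_{a,T}L\ge I(X_a;S_{a,\mathcal O}\mid W_a,S_{a,\bar{\mathcal N}_b})\ge I(X_a;S_{a,\mathcal O}\mid W_a,S_{a,b},S_{a,c}).$$
The same bound holds with $a$ and $b$ exchanged.

Put $\mathcal A=\{a,b\}$ and $C=(S_{a,c},S_{b,c})$. Given $S_{a,b}$, the pairs $(W_a,\mathcal Z_a)$ and $(W_b,\mathcal Z_b)$ are independent. The two lower bounds therefore add to one mutual information:
$$\begin{aligned}(e_{a,T}+e_{b,T})L&\ge I(X_{\mathcal A};S_{\mathcal A,\mathcal O}\mid W_{\mathcal A},C,S_{a,b})\\
&\overset{(11)}{\ge}I(X_{\mathcal A};S_{\mathcal A,\mathcal O}\mid W_{\mathcal A},C)\\
&\overset{(12)}{\ge}H(W_{\mathcal A}\mid X_{\mathcal A},C)-H(W_{\mathcal A}\mid X_{\mathcal A},C,S_{\mathcal A,\mathcal O}).\end{aligned}$$
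Since $\mathcal A\ne\mathcal N_c$, Lemma 3(ii) shows that the first entropy is $2L$. Since $(C,S_{\mathcal A,\mathcal O})=S_{\mathcal A,\bar{\mathcal N}_c}$, Lemma 3(i) shows that the second is at most $L$. This proves (4) and completes Theorem 1. ∎

### 5.3 Bounds That Allow 4-Cycles

**Proof of Theorem 2(a).** The key $S_{k,j}$ belongs to $S_{k,\bar{\mathcal N}_v}$ for exactly $|\mathcal N_k\cap\bar{\mathcal N}_j|\le\lambda_k$ neighbors $v$ of $k$. Lemma 2 and (13) give $d_kL\le\lambda_kH(X_k)$. ∎

**Proof of Theorem 2(b).** Write $X=X_{[K]}$ and $W=W_{[K]}$. Let $C$ collect the keys of all adjacent pairs, and let $C_v=S_{v,\mathcal N_v}$, which is part of $C$. Then
$$\sum_kH(X_k)\ge H(X\mid C)=I(X;W\mid C)+H(X\mid W,C).\tag{14}$$

By Lemma 3(i) with $\mathcal A=\mathcal N_v$, each $\Sigma_v$ is a function of $(X_{\mathcal N_v},C_v)$. Thus $(X,C)$ determines $\mathbf AW$. As $W$ is uniform and independent of $C$,
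$$I(X;W\mid C)\ge H(\mathbf AW)=L\operatorname{rank}\mathbf A.\tag{15}$$

For the second term, let $S^{(v)}$ collect the keys with both holders in $\mathcal N_v$. Since $\mathcal G$ is triangle-free, none of them is in $C$. Hence
$$\begin{aligned}I(X;S^{(v)}\mid W,C)&\overset{(11)}{\ge}I(X_{\mathcal N_v};S^{(v)}\mid W_{\mathcal N_v},C_v)\\
&\overset{(12)}{\ge}H(W_{\mathcal N_v}\mid X_{\mathcal N_v},C_v)-H(W_{\mathcal N_v}\mid X_{\mathcal N_v},C_v,S^{(v)})\\
&\ge(d_v-1)L.\end{aligned}$$
In the last step, the first entropy is at least $(d_v-1)L$ by Lemma 3(ii), applied to any $d_v-1$ neighbors (trivially if $d_v=1$). The second is zero by Lemma 3(i), applied to each single neighbor.

Each key lies in at most $\mu$ of the collections $S^{(v)}$. Lemma 2 therefore gives $\mu H(X\mid W,C)\ge L\sum_v(d_v-1)$. Together with (14) and (15), this proves (5). ∎

### 5.4 Converse for Theorem 3

**Ring lattices.** For $K\ge4r+1$, the sets $\bar{\mathcal N}_{k-r}$ and $\bar{\mathcal N}_{k+r}$ meet only in $k$. Lemma 2 with $\lambda=1$ and (13) give $H(X_k)\ge2L$.

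**Tori.** The torus is triangle-free and $4$-regular, with $\mu=2$. A vector in the kernel of $\mathbf A$ is determined by its values on two consecutive rows of the torus, so $\operatorname{rank}\mathbf A\ge m^2-2m$. Then (5) gives $R_X^*\ge1-2/m+3/2$.

**Graphs of rate above one.** Let $\mathcal G$ be neither complete nor complete bipartite. In particular, it is not a star. Call $i$ and $j$ *twins* if no third user is adjacent to exactly one of them, that is, if exchanging them is an automorphism. This is an equivalence relation, and every permutation within its classes is an automorphism.

Some neighborhood meets two classes. Suppose not, and take an edge with ends in classes $\mathcal P$ and $\mathcal Q$. All pairs of distinct users in $\mathcal P\times\mathcal Q$ are then adjacent. All neighbors of users in $\mathcal P$ lie in $\mathcal Q$, and vice versa. By connectedness, $\mathcal G$ is complete if $\mathcal P=\mathcal Q$ and complete bipartite otherwise, a contradiction.

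So some $\mathcal N_v$ splits into nonempty sets $\mathcal A$ and $\mathcal B$ with no twins across the split. Put $C=(W_{\mathcal N_v},\mathcal Z_v)$. Since $W_{\mathcal A}$ is independent of $(X_{\mathcal B},W_{\mathcal B},\mathcal Z_v)$, inequality (12) gives
$$I(X_{\mathcal A};X_{\mathcal B}\mid C)\ge H(W_{\mathcal A}\mid X_{\mathcal A},W_{\mathcal B},\mathcal Z_v)-H(W_{\mathcal A}\mid X_{\mathcal N_v},W_{\mathcal B},\mathcal Z_v)\ge L.\tag{16}$$
In the first entropy, $W_{\mathcal B}$ is independent of all the other variables jointly, so this entropy is $|\mathcal A|L$ by Lemma 3(ii). In the second, the conditioning determines $\sum_{i\in\mathcal A}W_i$, by Lemma 3(i) applied to $\mathcal N_v$. That entropy is therefore at most $(|\mathcal A|-1)L$.

Now suppose $H(X_k)\le(1+\varepsilon)L$ for all $k$. For each $i\in\mathcal A$ and $j\in\mathcal B$, choose a third user $u$ adjacent to exactly one of them. Call that one $k$, and *assign* the key $S_{i,j}$ to $k$. This key is not in $S_{k,\bar{\mathcal N}_u}$, so (13) gives
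$$I(X_k;S_{i,j}\mid W_k,\mathcal Z_k\setminus\{S_{i,j}\})\le H(X_k\mid W_k,S_{k,\bar{\mathcal N}_u})\le\varepsilon L.\tag{17}$$

Let $n_k$ be the number of keys assigned to $k$, and let $\mathcal Z'_k$ be $\mathcal Z_k$ without them. The chain rule, (11) and (17) give
$$H(X_k\mid W_k,\mathcal Z'_k)=I(X_k;\mathcal Z_k\setminus\mathcal Z'_k\mid W_k,\mathcal Z'_k)\le n_k\varepsilon L.$$
Every key between $\mathcal A$ and $\mathcal B$ has been removed from one side, so $I(\mathcal Z'_{\mathcal A};\mathcal Z'_{\mathcal B}\mid C)=0$. Therefore
$$I(X_{\mathcal A};X_{\mathcal B}\mid C)\le H(X_{\mathcal A}\mid C,\mathcal Z'_{\mathcal A})+H(X_{\mathcal B}\mid C,\mathcal Z'_{\mathcal B})\le|\mathcal A||\mathcal B|\,\varepsilon L\le\frac{\Delta^2}{4}\varepsilon L.$$
Comparing with (16) gives $\varepsilon\ge4/\Delta^2$. ∎

## 6 Conclusion

We determined the rate region of TSA with pairwise keys for every connected network without 4-cycles, and identified all connected networks of rate $1$. We also found the optimal rate for ring lattices with $K\ge4r+1$, and for triangle-free regular networks with a constant nonzero codegree and a nonsingular adjacency matrix. The results show that the rate depends strongly on how neighborhoods overlap. It equals the maximum degree in non-star networks without cycles of length $3$ or $4$, yet stays bounded in random networks of fixed edge density.

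An exact formula for all graphs remains open. In particular, our bounds leave an asymptotic gap of $1$ for $G(K,p)$ with fixed $p$, and a gap of at most $1/2$ for hypercubes whose adjacency matrix is singular.
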